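# A Short Proof of the Stability of Rarest-First with Probabilistic-Mode-Suppression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan, Moharrami and Subramanian introduced the piece-selection policy RFwPMS for BitTorrent-like networks with several swarms of non-persistent peers. Their main theorem states that it is stable for all arrival rates and all inter-swarm behaviors. It assumes that the seed uploads at a positive rate, that peers make unreciprocated uploads at a positive rate, and that every file has at least two pieces. We give a short proof under the same assumptions. The proof tracks three aggregate rates per swarm and uses a Lyapunov function with one small parameter, whose thresholds are proportional to the swarm's population. It yields a single drift inequality, valid in every state. The same inequality shows that the steady-state mean population is finite. It also proves those authors' conjecture that the suppression factor need not depend on other swarms.

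**Index Terms.** P2P File-Sharing, Rarest-First, Mode-Suppression, Multiple Swarms, Foster-Lyapunov Theorem

## I. Introduction

In a BitTorrent-like network, a file is cut into pieces, which peers collect from a permanent seed and from one another. If peers leave as soon as they finish, the network can fill up with peers who all lack the same piece. Hajek and Zhu [2] showed that this *missing-piece syndrome* makes rarest-first unstable whenever peers arrive faster than the seed can upload.

One remedy is to hold back the most common pieces. Rarest-First with Probabilistic-Mode-Suppression (RFwPMS) [1] shares them with a probability that decays as the piece counts become unbalanced. The main result of [1] is that this stabilizes any collection of interacting swarms. The argument there occupies one section and five appendices. It enumerates the two-sided exchanges, divides the state space into six regions per swarm, tunes four constants per swarm, and finally splits cases according to which swarms are large. Our goal is a proof that needs none of these steps.

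### A. Related Work

- Oğuz, Anantharam and Norros [3] proved the stability of their Common Chunk protocol for a single swarm. We borrow two of their ideas. One is to count the peers *missing* each piece, since these counts respond to a download in the same way whether or not the peer leaves. The other is to estimate the *total* download rate. Their Lyapunov function for two pieces also adds a squared imbalance to the number of missing pieces.

- Reddyvari, Parag and Shakkottai [4] introduced mode-suppression and proved it stable for a single swarm. Their Lyapunov function has a quadratic term for imbalance, a linear term, and a term for a shortage of pieces. We keep this division into three terms.

- Zhu, Ioannidis, Hegde and Massoulié [5] characterized the stability region of bundled swarms without suppression. The model of [1] builds on theirs.

- Khan, Moharrami and Subramanian [1], extending their conference paper [6], is the closest work and contains the only earlier argument we know for the full theorem. The model, the policy, the theorem and the use of a truncated square of the total mismatch are theirs.

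### B. Contributions

a) We prove the stability theorem [1, Theorem 1] over its entire parameter region (Theorem 1 below). The only outside result used is the Foster-Lyapunov criterion.

b) The proof allows the policy exponent $\alpha_W$ to be zero, which settles [1, Conjecture 1].

c) Over the same region, it shows that the steady-state mean population is finite.

We do not treat the separate single-swarm scalability theorem of [1].

### C. Organization

Section II describes the model and bounds three rates. Section III states and proves the theorem. Section IV compares the argument with that of [1], and Section V concludes.

### D. Notation

We write $u^+=\max\{u,0\}$. For a chain with transition rates $q$, the drift of a function $f$ is $Qf(\mathbf x)=\sum_{\mathbf y\ne\mathbf x}q(\mathbf x,\mathbf y)\,(f(\mathbf y)-f(\mathbf x))$.

## II. System Model

Sections II-A to II-D recall the model of [1].

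### A. Model Assumptions

A permanent **seed** holds the master-file $\mathcal F=\{1,\dots,K\}$. Each **swarm** is identified with the file $W\subseteq\mathcal F$ that its peers want. We write $\mathcal W$ for the set of swarms and $K_W=|W|$.

Swarm-$W$ peers arrive with empty caches, according to independent Poisson processes of rates $\lambda_W$. Let $|\boldsymbol\lambda|=\sum_W\lambda_W$. A swarm-$W$ peer may store pieces from a set $\mathcal F_W$, where $W\subseteq\mathcal F_W\subseteq\mathcal F$. The pieces of $W$ are its **primary** pieces, and the others are **extra**. It uploads only to the swarms in its **ally-set** $\mathcal W_W$, which contains $W$. It leaves as soon as it holds all of $W$.

### B. State Description

The state $\mathbf x$ records the number of peers with each swarm and cache. Swarm $W$ has $|\mathbf x|_W$ peers, and $|\mathbf x|=\sum_W|\mathbf x|_W$. The seed is not counted.

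For $i\in W$, the **chunk-count** $c_W^{(i)}$ is the number of swarm-$W$ peers holding $i$. Let $d_W^{(i)}$ be the number of holders of $i$ in the other swarms that upload to $W$. Let $\overline c_W$ and $\underline c_W$ be the largest and smallest chunk-counts over $i\in W$. The total chunk-count, largest mismatch and total mismatch are

$$P_W=\sum_{i\in W}c_W^{(i)},\qquad m_W=\overline c_W-\underline c_W,\qquad M_W=\sum_{i\in W}\big(\overline c_W-c_W^{(i)}\big).$$

Note that $m_W\le M_W\le K_Wm_W$.

### C. Peer-Contact Policy

The seed has $L$ links, each activated at rate $U$. Each peer has $Y_{opt}\in\{0,1\}$ optimistic-unchoke links of rate $\hat\mu$ and $L-Y_{opt}$ tit-for-tat links of rate $\mu$. Activations form independent Poisson processes, and each one contacts another peer chosen uniformly at random. A peer reveals its true cache to the swarms in its ally-set and an empty cache to the rest. The seed reveals $\mathcal F$ to everyone.

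On a seed link or an optimistic-unchoke link, the initiator **pushes** to the contacted peer. On a tit-for-tat link, both sides may push. Each does so with probability $1$ if the other has revealed a primary piece that it needs, and with probability $p$ otherwise. Both pushes are evaluated in the state just before the contact. Define

$$\Delta_t=2(L-Y_{opt})\mu t+Y_{opt}\hat\mu .$$

### D. Piece-Selection Policy (Swarm-based RFwPMS)

A piece $i\in W$ is a **mode** if $c_W^{(i)}=\overline c_W$. It is **non-rare** if it is a mode and $m_W>0$. Otherwise it is **rare**. In a push to a swarm-$W$ peer, a piece is *on offer* if the uploader has revealed it and the receiver lacks it. The rules are as follows.

a) If a rare piece is on offer, one with the smallest chunk-count among those on offer is sent, with ties broken uniformly.

b) Otherwise, a non-rare piece $i$ on offer, if there is one, is drawn uniformly. It is sent with probability
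$$\zeta_W^{(i)}=\exp\left(-\frac{m_W+\big(d_W^{(i)}\big)^{\alpha_W}}{\beta_WK_W}\right),$$
where $\zeta_W^{(i)}=0$ if $\beta_W=0$.

c) If no primary piece is sent, a uniformly chosen extra piece on offer is sent, if there is one.

In [1], $\beta_W\ge0$ and $\alpha_W\in(0,1]$. We also allow $\alpha_W=0$, with either convention for $0^0$. We use only the bound

$$\zeta_W^{(i)}\le e^{-\theta_Wm_W},\tag{1}$$

where $\theta_W=1/(\beta_WK_W)$ if $\beta_W>0$, and $\theta_W=1$ if $\beta_W=0$.

### E. Process Description and Bounds on Aggregate Rates

The state is a continuous-time Markov chain. We call it **stable** if it is positive recurrent on the states reachable from the empty state, and reaches the empty state in finite mean time from every other state. For an irreducible chain this is just positive recurrence.

Fix a swarm $W$ and drop its subscript. Write $k=K_W$, $n=|\mathbf x|_W$, $N=|\mathbf x|$, $c_i=c_W^{(i)}$ and $d_i=d_W^{(i)}$. The **demand** for piece $i\in W$ is $z_i=n-c_i$. Put $Z=\sum_{i\in W}z_i$ and $\underline z=\min_{i\in W}z_i$. Then

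$$M=Z-k\underline z,\qquad P=kn-Z,\qquad Z\ge n,\tag{2}$$

where the inequality holds because every peer lacks a primary piece. We use three aggregate rates in swarm $W$:

- $T$ is the rate of downloads of primary pieces.
- $G$ is the rate of downloads of modes.
- $D$ is the rate of departures, so that $D\le T$.

A transition containing two such events is counted twice.

An arrival to $W$ raises every $z_i$ by one. A download of $i$ in $W$ lowers $z_i$ by one and leaves the other demands unchanged, *whether or not the peer departs*. Nothing else changes the demands. The two pieces in a two-sided exchange are distinct, since each side sends a piece it has and receives one it lacks. Hence $\underline z$ falls by at most one in any transition, and only if a mode is downloaded. Therefore

$$QZ=k\lambda-T,\qquad Q\underline z\ge\lambda-G,\qquad Qn=\lambda-D.\tag{3}$$

Set $\delta=\min\{LU,\Delta_p\}$ and $b=\max\{LU,2\Delta_1\}$.

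**Lemma 1 (Bounds on Aggregate Rates).** *Suppose $\delta>0$, $k\ge2$ and $n\ge1$. Then:*

*(a)* $\;T\ge\dfrac{\delta}{k^2}\,\dfrac nN\,(1+\underline c)$.

*(b) If $P\le n/2$, then* $\;D\le\dfrac{2bk}{\delta}\,\dfrac Pn\,T$.

*(c) If $m>0$, then* $\;G\le bkn\,e^{-\theta m}$.

*Proof.* Consider one swarm-$W$ peer. The seed pushes to it at rate $LU/N$. Any other peer that uploads to $W$ pushes to it at a rate between $\Delta_p/(N-1)$ and $\Delta_1/(N-1)$, since either side may initiate a tit-for-tat contact. All these rates lie in $[\delta/N,\,b/N]$.

For $i\in W$, let $a_i=1$ if $i$ is rare and $a_i=\zeta^{(i)}$ otherwise. Put
$$\rho_i=a_i\,(1+c_i+d_i)/N.$$
Suppose the peer lacks $i$. Then exactly $1+c_i+d_i\le N$ of its uploaders hold $i$, including the seed. A push from one of them delivers $i$ with probability at most $a_i$. It delivers *some* primary piece with probability at least $a_i/k$: either rule a) applies, or rule b) draws $i$ with probability at least $1/k$. Thus the peer receives $i$ at rate at most $b\rho_i\le ba_i$, and it receives primary pieces at rate at least $\delta\rho_i/k$. Summing the latter bound over the peers that lack $i$ gives

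$$T\ge(\delta/k)\,z_i\rho_i\qquad\text{for every } i\in W.\tag{4}$$

(a) Apply (4) to a piece with $c_i=\underline c$. This piece is rare, and it has the largest demand, so $z_i\ge Z/k\ge n/k$.

(b) Let $j$ maximize $\rho_j$. Since $k\ge2$, a peer one download away from leaving already holds a primary piece. There are therefore at most $P$ such peers, and $D\le Pb\rho_j$. Also $z_j\ge n-P\ge n/2$, so (4) gives $\rho_j\le2kT/(\delta n)$.

(c) When $m>0$, every mode is non-rare. There are at most $kn$ pairs consisting of a peer and a mode that it lacks. By (1), each pair contributes at most $be^{-\theta m}$ to $G$. ∎

## III. Stability of Swarm-based RFwPMS with Multiple Swarms

**Theorem 1.** *In the model of Section II, suppose that $U>0$, $L\ge1$ and $\Delta_p>0$, and that $\lambda_W>0$ and $K_W\ge2$ for all $W\in\mathcal W$. Then swarm-based RFwPMS is stable for all ally-sets, all sets $\mathcal F_W$, and all $\beta_W\ge0$ and $\alpha_W\in[0,1]$. Moreover, $|\mathbf x|$ has finite mean in steady state.*

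The hypotheses give $\delta>0$. Set

$$\epsilon=\min\left\{\frac{\delta}{8bK^3},\ \frac{\delta}{16K^4\,|\mathcal W|\,|\boldsymbol\lambda|}\right\}.\tag{5}$$

Since $\delta\le b$, we have $2K\epsilon\le1/2$. The Lyapunov function is $V=\sum_WV_W$, where, in the notation of Section II-E,

$$V_W=(f^+)^2+(h^+)^2+(8k^2+1)Z,\qquad f=M-\epsilon n,\qquad h=2k\epsilon n-P.\tag{6}$$

*Intuition.* If $f>0$, the mismatch is of order $n$, so modes are almost never sent and downloads reduce $f$. If $h>0$, almost all peers have no primary piece, so few depart and downloads reduce $h$. If neither holds, even the rarest piece has at least $\epsilon n$ copies, and in a large swarm $Z$ falls quickly.

### A. Bounds on Potential Changes

By (2),

$$f=Z-k\underline z-\epsilon n,\qquad h=Z-k(1-2\epsilon)n.\tag{7}$$

An arrival to $W$ changes $f$ by $-\epsilon$ and $h$ by $2k\epsilon$. A transition with one or two primary downloads in $W$ lowers $Z$, $\underline z$ and $n$ by at most $2$, $1$ and $2$ respectively, and raises none of them. So $f$ and $h$ jump by at most $2k$ in absolute value, and they jump at rate at most $\lambda+T$.

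For real $u$ and $v$, squaring the inequality $v^+\le|u^++(v-u)|$ gives
$$(v^+)^2-(u^+)^2\le2u^+(v-u)+(v-u)^2.$$
Apply this to $f$ and $h$. The two second-order terms together contribute at most $8k^2(\lambda+T)$ to the drift. Since $QZ=k\lambda-T$, we obtain

$$QV_W\le(8k^3+8k^2+k)\lambda-T+2f^+Qf+2h^+Qh.\tag{8}$$

### B. Bounds on the Drift

**Lemma 2 (Drift of One Swarm).** *Under the hypotheses of Theorem 1, there is a constant $C_W$ such that, in every state,*

$$QV_W\le C_W+8K^2\epsilon^2\lambda n-\frac{\delta\epsilon}{K^2}\,\frac{n^2}{N},$$

*where $n^2/N$ is read as $0$ if $n=0$.*

*Proof.* If $n=0$, then $f=h=0$ and (8) suffices. Assume $n\ge1$.

*1) The mismatch term.* By (3) and (7),
$$Qf\le kG-T+\epsilon D\le kG-T/2.$$
If $f>0$, then $m\ge M/k>\epsilon n/k$ and $f\le M\le kn$. Lemma 1(c) and the inequality $e^t\ge t^2/2$ for $t\ge0$ give
$$2kfG\le2bk^3n^2e^{-\theta\epsilon n/k}\le\frac{4bk^5}{(\theta\epsilon)^2}.$$
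Hence, whatever the sign of $f$,

$$2f^+Qf\le\frac{4bk^5}{(\theta\epsilon)^2}-f^+T.\tag{9}$$

*2) The shortage term.* By (3) and (7),
$$Qh\le2k\epsilon\lambda-T+kD.$$
If $h>0$, then $P<2k\epsilon n\le n/2$. Lemma 1(b) and (5) give $kD\le(4bk^3\epsilon/\delta)\,T\le T/2$. Since $h^+\le2k\epsilon n$, whatever the sign of $h$,

$$2h^+Qh\le8k^2\epsilon^2\lambda n-h^+T.\tag{10}$$

*3) Adding the terms.* Substituting (9) and (10) into (8) yields
$$QV_W\le C_W+8k^2\epsilon^2\lambda n-(1+f^++h^+)\,T,$$
where $C_W=(8k^3+8k^2+k)\lambda+4bk^5/(\theta\epsilon)^2$. Since $P/k\le\overline c\le\underline c+M$,
$$(1+\underline c)(1+f^++h^+)\ \ge\ \underline c+f+\frac hk\ =\ \Big(\underline c+M-\frac Pk\Big)+\epsilon n\ \ge\ \epsilon n.$$
Lemma 1(a) now gives $(1+f^++h^+)\,T\ge\delta\epsilon n^2/(k^2N)$. The claim follows because $k\le K$. ∎

### C. Proof of Theorem 1

Sum Lemma 2 over the swarms. By the Cauchy-Schwarz inequality, $\sum_W|\mathbf x|_W^2\ge|\mathbf x|^2/|\mathcal W|$. With $C=\sum_WC_W$, the choice (5) gives, in every state,

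$$QV(\mathbf x)\le C+8K^2\epsilon^2|\boldsymbol\lambda|\,|\mathbf x|-\frac{\delta\epsilon}{K^2|\mathcal W|}\,|\mathbf x|\ \le\ C-\frac{\delta\epsilon}{2K^2|\mathcal W|}\,|\mathbf x|.\tag{11}$$

By (2), $V(\mathbf x)\ge|\mathbf x|$, so $V$ has finite level sets.

By Lemma 1(a), every non-empty state has a transition that lowers the total demand $\sum_WZ_W$. The empty state is therefore reachable from every state, and the states reachable from it form a closed irreducible class. On this class, (11) and Proposition 1 of the Appendix give positive recurrence. They also give the steady-state bound
$$\mathbb E\,|\mathbf x|\le\frac{2K^2|\mathcal W|\,C}{\delta\epsilon}.$$

To cover initial states outside this class, if there are any, add jumps from the empty state to every other state $\mathbf x$, at rates $q_{\mathbf x}>0$ with $\sum_{\mathbf x}q_{\mathbf x}(1+V(\mathbf x))\le1$. The modified chain is irreducible and satisfies (11) with $C+1$ in place of $C$, so it is positive recurrent. The modification does not affect the time to reach the empty state, which therefore has finite mean. ∎

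## IV. Discussion

### A. Comparison with the Argument of [1]

In our notation, the function used for each swarm in [1] is

$$\big((M-\eta\overline c)^+\big)^2+C^{(1)}Z+C^{(2)}\big(C^{(3)}-P\big)^+.\tag{12}$$

Three changes account for the shorter proof.

- **Only aggregate rates are estimated.** The lower bound (4) does not ask which piece a push delivers, so rarest-first need not be compared with random selection.
- **Both truncated terms are squared.** One second-order inequality then covers all transitions, including two-sided exchanges and crossings of a threshold.
- **Both thresholds are proportional to $n$.** The inequality $\underline c+f+h/k\ge\epsilon n$ then replaces the division into regions. Lemma 2 holds for small and large swarms alike and can simply be summed.

The last change also avoids a difficulty with (12). Appendix E of [1] treats the drift due to downloads in a swarm of bounded size as at most $O(1/|\mathbf x|)$. Suppose, however, that swarm $W=\{1,2\}$ has one peer, holding piece 1, and that all other peers hold piece 2 and upload to $W$. That peer leaves at rate at least $\Delta_p$, however large the network is, and its departure changes (12) by at least $C^{(2)}-C^{(1)}-1$. For large $C^{(2)}$, that step of [1] therefore appears to need a further argument. Our proof has no such step.

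### B. The Policy Parameters $\alpha_W$

The term $(d_W^{(i)})^{\alpha_W}$ was included in the policy to offset the many copies of a mode that other swarms may hold. Lemma 1(c) shows why stability does not need it. Each peer receives pushes at total rate at most $b$, regardless of the size of the other swarms. The drift caused by downloads of modes is thus bounded by a polynomial in $n$ times $e^{-\theta m}$. It enters (8) only when $m>\epsilon n/k$, where this product is bounded.

## V. Conclusions

Over the full parameter region of [1], the stability of swarm-based RFwPMS follows from the balance relations (3), the three rate bounds of Lemma 1 and the function (6). The argument includes the case $\alpha_W=0$ and gives a finite steady-state mean population. Our bound on that mean grows faster than linearly in the arrival rates, so it does not settle the multi-swarm scalability question raised in [1].

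## Appendix: Foster-Lyapunov Theorem

The following is the case of [2, Proposition VI.6 in the arXiv version] in which the positive part of the drift bound is constant.

**Proposition 1.** *Consider an irreducible continuous-time Markov chain on a countable state space, with generator $Q$. Let $V$ and $\varphi$ be non-negative functions such that $\{V\le t\}$ and $\{\varphi\le t\}$ are finite for every $t$. Suppose that $QV\le C-\varphi$ everywhere, for a constant $C\ge0$. Then the chain is positive recurrent, and the stationary mean of $\varphi$ is at most $C$.*

## References

[1] N. Khan, M. Moharrami and V. Subramanian, "Rarest-First with Probabilistic-Mode-Suppression (RFwPMS)," arXiv:2211.00213, 2022.

[2] B. Hajek and J. Zhu, "The missing piece syndrome in peer-to-peer communication," *Stochastic Systems*, vol. 1, no. 2, pp. 246–273, 2011; arXiv:1002.3493.

[3] B. Oğuz, V. Anantharam and I. Norros, "Stable, scalable, decentralized P2P file sharing with non-altruistic peers," arXiv:1107.3166, 2011.

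[4] V. Reddyvari, P. Parag and S. Shakkottai, "Mode-Suppression: A simple, stable and scalable chunk-sharing algorithm for P2P networks," arXiv:1904.04191, 2019.

[5] J. Zhu, S. Ioannidis, N. Hegde and L. Massoulié, "Stable and scalable universal swarms," in *Proc. ACM PODC*, 2013.

[6] N. Khan, M. Moharrami and V. Subramanian, "Stable and efficient piece-selection in multiple swarm BitTorrent-like peer-to-peer networks," in *Proc. IEEE INFOCOM*, 2020, pp. 1153–1162.
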